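# THE CRITICAL VISCOSITY COEFFICIENT OF AN INERTIAL SELF-ADAPTIVE ALGORITHM FOR SPLIT EQUILIBRIUM AND FIXED POINT PROBLEMS: ITS EXACT VALUE FOR MODERATE SPECTRAL GAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial self-adaptive algorithm of Alakoya, Owolabi and Mewomo uses a $\rho$-contraction $f$ and a strongly positive operator $D$. Its analysis requires $\gamma\rho$ to lie below the spectrum of $D$. We ask how large $\gamma\rho$ may be if all bounded runs are still to approach the solutions of the associated variational inequality. We take $D$ self-adjoint, with lowest min–max values $\lambda_1\le\lambda_2$, and keep the relaxation parameters away from $0$ and $1$. If $\lambda_2\le(2+\sqrt5)\lambda_1$, the critical value is exactly $\sqrt{(\lambda_1^2+\lambda_2^2)/2}$. For every such $D$, regardless of the ratio, it lies between $0.973$ times this quadratic mean and the mean itself. An example in $\mathbb R^6$ shows that it can be strictly smaller than the mean when $\lambda_2/\lambda_1$ is large. The convergence proof builds a Lyapunov function from minimal surfaces in an auxiliary metric.

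**Keywords.** Split equilibrium problem; Viscosity method; Nonmonotone variational inequality; Minimal surface; Sharp constant.

## 1. INTRODUCTION

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces, with $\dim H_1\ge2$, and let $A:H_1\to H_2$ be bounded and linear. For a bifunction $F$, write $EP(F)$ for the set of points $x$ such that $F(x,y)\ge0$ for all $y$ [1]. Given bifunctions $F_1$ on $C$ and $F_2$ on $Q$, the split equilibrium problem [2] asks for $x\in EP(F_1)$ with $Ax\in EP(F_2)$. Adding strict pseudo-contractions $S_i:C\to C$ leads to the set
$$\Omega=\{x\in EP(F_1):Ax\in EP(F_2)\}\cap\bigcap_{i\ge1}\operatorname{Fix}(S_i),$$
which we assume to be nonempty.

In 2006, Marino and Xu [3] extended Moudafi's viscosity method [4] to the scheme $x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nD)Tx_n$. Here $T$ is nonexpansive, $f$ is a $\rho$-contraction, and $\langle Dx,x\rangle\ge\bar\gamma\|x\|^2$ with $\bar\gamma>0$. They assumed
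$$0<\gamma<\bar\gamma/\rho.\tag{1.1}$$

In 2021, Alakoya, Owolabi and Mewomo [5] combined this step with inertia, a self-adaptive step size and $W$-mappings (Algorithm 3.1 below). Under (1.1), they obtained strong convergence to the solution of
$$\hat x\in\Omega,\qquad\langle(D-\gamma f)\hat x,x-\hat x\rangle\ge0\quad\forall x\in\Omega.\tag{1.2}$$
Their aim was to weaken the restrictions on the parameters. Later work on related schemes treats vanishing resolvent parameters [6] and the weights of $W$-mappings [7]. We consider another restriction: *how far can (1.1) be relaxed?*

Beyond (1.1), the operator $D-\gamma f$ need not be monotone, the solution set $\Gamma$ of (1.2) may have many points, and the iterates may be unbounded if $C$ is. We therefore define $L^*(D)$ as the supremum of the numbers $L$ with the following property: for all data and parameters as in Section 3 with $\gamma\rho\le L$, every bounded sequence generated by Algorithm 3.1 satisfies $\operatorname{dist}(x_n,\Gamma)\to0$.

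Let $D$ be self-adjoint, let $\lambda_1\le\lambda_2$ be its two lowest min–max values, and put
$$\Lambda_*=\sqrt{(\lambda_1^2+\lambda_2^2)/2}.$$
We prove the following.

- **(a)** If $\lambda_2\le(2+\sqrt5)\lambda_1$, then $L^*(D)=\Lambda_*$.
- **(b)** For any ratio $\lambda_2/\lambda_1$, we have $0.973\,\Lambda_*<L^*(D)\le\Lambda_*$.
- **(c)** If $\lambda_2/\lambda_1$ is sufficiently large and $D=\operatorname{diag}(\lambda_1,\lambda_2,\dots,\lambda_2)$ on $\mathbb R^6$, then $L^*(D)<\Lambda_*$.

The closest published results known to us concern differential equations. The higher-dimensional Bendixson criteria of Smith [8] and of Li and Muldowney [9] rest on the contraction of areas. For the smooth equation $\dot x=\gamma f(x)-Dx$, they exclude cycles when $\gamma\rho<(\lambda_1+\lambda_2)/2$. Our range is strictly larger whenever $\lambda_1<\lambda_2$, and in the additional range the flow can expand areas.

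The idea of spanning a closed curve by an extremal surface comes from [8, 9]. We choose a surface that is minimal for a different metric, and balance the resulting boundary term against the circulation of $f$. We also borrow Rockafellar's construction of a potential from an inequality on cycles [10], and the use of critical values of Lyapunov functions in stochastic approximation [11].

Section 3 proves convergence, Section 4 gives two applications, and Section 5 constructs the counterexamples.

## 2. PRELIMINARIES

We write $P_K$ for the metric projection onto a closed convex set $K$. Both $P_K$ and $I-P_K$ are nonexpansive, and $I-P_K$ is the gradient of the convex function $\frac12\operatorname{dist}(\cdot,K)^2$.

**Assumption 2.1.** Each bifunction $F$ satisfies $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$. It is upper hemicontinuous in $x$, and convex and lower semicontinuous in $y$.

**Lemma 2.1** ([1, 12]). *For $r>0$ and each $x$, there is a unique $z=T_r^Fx\in C$ with $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The map $T_r^F$ is firmly nonexpansive, with fixed point set $EP(F)$. If $T^F_{r_n}x_n\rightharpoonup z$ and $(x_n-T^F_{r_n}x_n)/r_n\to0$, then $z\in EP(F)$.*

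The last assertion is Minty's argument, given for $F_1$ in the proof of [5, Lemma 3.4].

Let $S_i$ be a $k_i$-strict pseudo-contraction, and put $S_i'=t_iI+(1-t_i)S_i$ with $t_i\in[k_i,1)$. Let $\zeta_i>0$ with $\sup_i\zeta_i<1$. Define $U_{n,n+1}=I$, $U_{n,i}=\zeta_iS_i'U_{n,i+1}+(1-\zeta_i)I$ and $W_n=U_{n,1}$.

**Lemma 2.2** (see [5, Lemmas 2.1–2.3]). *Each $W_n$ is nonexpansive and fixes every point of $\bigcap_i\operatorname{Fix}(S_i)$. The maps $W_n$ converge uniformly on bounded sets to a nonexpansive map $W$ with $\operatorname{Fix}(W)=\bigcap_i\operatorname{Fix}(S_i)$, and $I-W$ is demiclosed.*

**Lemma 2.3** (cf. [5, Lemma 2.5]). *Suppose $0\le a_{n+1}\le(1-\sigma_n)a_n+\sigma_nb_n$, where $\sigma_n\in(0,1)$ and $\sum\sigma_n=\infty$. Then $\limsup a_n\le\limsup b_n$.*

We use Douglas's solution of Plateau's problem, together with Hildebrandt's boundary regularity theorem.

**Lemma 2.4** (see [13, Chapter I]). *Let an oriented, regular, $C^\infty$ Jordan curve in a finite-dimensional Euclidean space be given. There is a harmonic map $X$ of class $C^2$ on the closed unit disc such that $\partial_1X$ and $\partial_2X$ are everywhere orthogonal and of equal length, and $X$ maps the unit circle homeomorphically onto the curve, preserving orientation.*

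From now on, $D$ is bounded, self-adjoint and strongly positive. Put
$$\lambda_j=\inf_{\dim E=j}\ \max_{x\in E,\ \|x\|=1}\langle Dx,x\rangle\quad(j=1,2),\qquad d=\lambda_2-\lambda_1.$$
Thus $\lambda_1$ is the best value of $\bar\gamma$. By the min–max principle, there is a unit vector $e$ such that
$$\langle Dx,x\rangle\ge\lambda_2\|x\|^2-d\langle x,e\rangle^2\qquad\forall x\in H_1.\tag{2.1}$$
If $d>0$, it is an eigenvector for $\lambda_1$. Otherwise any unit vector will do.

## 3. MAIN RESULTS

We impose the following conditions.

- **(C1)** $\alpha_n,\beta_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\inf\beta_n(1-\beta_n)>0$.
- **(C2)** $\theta>0$, $\delta_n>0$, $\delta_n/\alpha_n\to0$, and $0<\inf\tau_n\le\sup\tau_n<1$.
- **(C3)** $\inf r_n>0$ and $\inf s_n>0$.

**Algorithm 3.1** ([5]). Take $x_0,x_1\in H_1$. For $n\ge1$, choose $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\delta_n$, and compute
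$$\begin{aligned}
w_n&=x_n+\theta_n(x_n-x_{n-1}),&R_n&=(I-T^{F_2}_{s_n})Aw_n,\\
v_n&=w_n-\gamma_nA^*R_n,&z_n&=T^{F_1}_{r_n}v_n,\\
y_n&=(1-\beta_n)z_n+\beta_nW_nz_n,\quad&x_{n+1}&=\alpha_n\gamma f(x_n)+(I-\alpha_nD)y_n.
\end{aligned}$$
Here $\gamma_n=\tau_n\|R_n\|^2/\|A^*R_n\|^2$ if $R_n\ne0$, and $\gamma_n=0$ otherwise.

**Remark 3.1.** The bound on $\beta_n(1-\beta_n)$ is not listed in [5], but it is used there to obtain (3.14). Self-adjointness is the usual hypothesis behind the estimate $\|I-\alpha_nD\|\le1-\alpha_n\bar\gamma$ used in [3, 5]. If $C$ is bounded, then $\{x_n\}$ is bounded for every $\gamma$, because $y_n\in C$ gives $\|x_{n+1}\|\le\alpha_n\gamma\rho\|x_n\|+O(1)$.

Write $L=\gamma\rho$, $B=D-\gamma f$ and $P=P_\Omega$. Define
$$r=\max\Big\{\frac{\lambda_1}{\lambda_2},\sqrt5-2\Big\},\qquad\Lambda=\frac{r\lambda_1+\lambda_2}{\sqrt{2(1+r^2)}}.\tag{3.1}$$
Then $\Lambda\le\Lambda_*\le\lambda_2$. If $\lambda_2\le(2+\sqrt5)\lambda_1$, then $\Lambda=\Lambda_*$. Otherwise $\lambda_1<r\lambda_2$, which gives $\Lambda\ge\Lambda_*/\sqrt{1+r^2}>0.973\,\Lambda_*$.

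When $L<\lambda_2$, inequality (2.1) shows that
$$\tilde B=B+d\langle\cdot,e\rangle e\quad\text{is strongly monotone with modulus }\mu=\lambda_2-L.\tag{3.2}$$
Let $\ell$ be a common Lipschitz constant of $B$ and $\tilde B$.

The first two lemmas reduce Algorithm 3.1 to a perturbed Euler scheme.

**Lemma 3.1.** *Suppose $\{x_n\}$ is bounded, and put*
$$E_n=\|v_n-w_n\|^2+\|z_n-v_n\|^2+\beta_n(1-\beta_n)\|W_nz_n-z_n\|^2.$$
*Then $E_n\le\operatorname{dist}(w_n,\Omega)^2$ and $\|x_{n+1}-x_n\|=O(\sqrt{E_n}+\alpha_n)$. Uniformly for $p$ in bounded subsets of $\Omega$,*
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-E_n-2\alpha_n\langle Bx_n,x_n-p\rangle+O(\alpha_n\sqrt{E_n})+o(\alpha_n).\tag{3.3}$$
*If $E_n\to0$ and $x_n\rightharpoonup x$ along a subsequence, then $x\in\Omega$.*

*Proof.* We follow the estimates of [5]. For $p\in\Omega$, firm nonexpansiveness gives $\langle A^*R_n,w_n-p\rangle\ge\|R_n\|^2$. In particular, $\gamma_n$ is well defined. Since $\|v_n-w_n\|^2=\tau_n\gamma_n\|R_n\|^2$, we obtain
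$$\|v_n-p\|^2\le\|w_n-p\|^2-\|v_n-w_n\|^2.$$
Lemmas 2.1 and 2.2 now give $\|y_n-p\|^2\le\|w_n-p\|^2-E_n$. Moreover,
$$\|w_n-x_n\|=o(\alpha_n),\qquad\|y_n-w_n\|=O(\sqrt{E_n}),\qquad x_{n+1}=y_n-\alpha_n\big(Bx_n+D(y_n-x_n)\big).$$
These relations imply the three estimates.

For the last assertion, note that $\tau_n\|R_n\|\le\|A\|\,\|v_n-w_n\|$. Along the subsequence, $R_n$, $z_n-v_n$ and $Wz_n-z_n$ therefore tend to zero, while $z_n\rightharpoonup x$ and $T_{s_n}^{F_2}Aw_n\rightharpoonup Ax$. Apply Lemmas 2.1 and 2.2. ∎

**Lemma 3.2.** *Suppose $L<\lambda_2$ and $\{x_n\}$ is bounded. Then $\{x_n\}$ is relatively compact. Put $G_h=B+h^{-1}(I-P)$. There is a constant $M$ such that, for each sufficiently small $h>0$, there are vectors $\xi_n,\eta_n$ satisfying, for all large $n$,*
$$\xi_{n+1}=\xi_n-\alpha_n(G_h\xi_n+\eta_n),\qquad\|\eta_n\|+\|x_n-\xi_n\|+\operatorname{dist}(\xi_n,\Omega)\le M\sqrt h.\tag{3.4}$$

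*Proof.* Fix $\bar p\in\Omega$ and $0<h\le\min\{1,\mu/\ell^2\}$. The maps $T_up=P(p-h(\tilde Bp-ue))$, $u\in\mathbb R$, are contractions with constant $1-\mu h/2$. Let $u_n=d\langle x_n,e\rangle$. Starting from $\bar p$, at an index beyond which $\alpha_n\le h$, define
$$q_n=T_{u_n}p_n,\qquad p_{n+1}=(1-\alpha_n/h)p_n+(\alpha_n/h)q_n\in\Omega.$$
The ball about $\bar p$ of radius $2\mu^{-1}\sup_n\|\tilde B\bar p-u_ne\|$ is invariant under every $T_{u_n}$. Hence $\{p_n\}$ is bounded independently of $h$.

Let $\chi(Z)$ be the infimum of the radii for which finitely many balls cover $Z$. This measure of noncompactness is unchanged by taking convex hulls. Since $\{u_n\}$ is bounded in $\mathbb R$,
$$\chi(\{p_n\})\le\chi(\{q_n\})\le(1-\mu h/2)\chi(\{p_n\}).$$
Thus $\{p_n\}$ and $\{q_n\}$ are relatively compact.

Put $b_n=\tilde Bp_n-u_ne$ and $\nu_n=h^{-1}(I-P)(p_n-hb_n)$. The vector $\nu_n$ is normal to $\Omega$ at $q_n$, and $\{\nu_n\}$ is relatively compact. For some $M_0$ independent of $h$,
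$$p_{n+1}=p_n-\alpha_n(b_n+\nu_n),\qquad\|\nu_n\|\le\|b_n\|\le M_0,\qquad\|q_n-p_n\|\le M_0h.$$
Let $a_n=\|x_n-p_n\|^2$, so that
$$a_{n+1}=\|x_{n+1}-p_n\|^2+2\alpha_n\langle b_n+\nu_n,x_{n+1}-p_n\rangle+O(\alpha_n^2).$$
Apply Lemma 3.1 with $p=p_n$. Use (3.2), the identity $Bx_n-b_n=\tilde Bx_n-\tilde Bp_n$, and the bound $O(\alpha_n\sqrt{E_n})\le E_n/2+O(\alpha_n^2)$. This gives
$$a_{n+1}\le(1-2\mu\alpha_n)a_n+\alpha_n\big(2M_0^2h+c_n+o(1)\big),\qquad c_n=2\langle\nu_n,x_n-q_n\rangle-\frac{E_n}{2\alpha_n}.$$

We claim that $\limsup c_n\le0$. Otherwise $c_n$ is bounded below by a positive number along a subsequence, and there $E_n=O(\alpha_n)$. Passing to a further subsequence, $\nu_n$ converges strongly and $x_n\rightharpoonup x\in\Omega$. Then $c_n\le2\langle\nu_n,x_n-x\rangle\to0$, a contradiction.

Lemma 2.3 gives $\limsup a_n\le M_0^2h/\mu$. Since $\{p_n\}$ is relatively compact and $h$ is arbitrarily small, $\{x_n\}$ is relatively compact.

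Finally, put $\xi_n=p_n-hBp_n$. Then $\|\xi_n-p_n\|=O(h)$ and
$$\|(\xi_{n+1}-\xi_n)-(p_{n+1}-p_n)\|=O(h\alpha_n).$$
From $\|b_n-Bp_n\|\le d\sqrt{a_n}$ we get $\|b_n+\nu_n-G_h\xi_n\|\le2d\sqrt{a_n}+O(h)$. These constants are independent of $h$, and (3.4) follows. ∎

The next lemma is the source of the constant $\Lambda$. Assume $L<\Lambda$, and put
$$k=\frac{1-r}{2\sqrt r}<1,\qquad\sigma=\frac{\Lambda-L}{2\Lambda},\qquad|g\wedge v|=\sqrt{\|g\|^2\|v\|^2-\langle g,v\rangle^2}.$$
Define
$$c(g,v)=(k+\sigma)\langle g,v\rangle+k|\langle g,v\rangle|+3|g\wedge v|.$$
This function is sublinear in each variable, and
$$|c(g,v)|\le6\|g\|\|v\|,\qquad c(g,-g)=-\sigma\|g\|^2.\tag{3.5}$$

**Lemma 3.3.** *Let $L<\Lambda$ and $G=B+\nabla\varphi$, where $\varphi:H_1\to\mathbb R$ is convex with Lipschitz gradient. Every closed polygonal path $x:[0,2\pi]\to H_1$ satisfies*
$$\int_0^{2\pi}c\big(G(x(\vartheta)),x'(\vartheta)\big)\,d\vartheta\ge0.$$

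*Proof.* **Step 1: reduction to smooth data.** Let $E$ be the span of $e$ and the vertices. Since $c(P_Eg,v)\le c(g,v)$ for $v\in E$, we may replace $D,f,\varphi$ by $P_ED|_E$, $P_Ef|_E$, $\varphi|_E$. Extend these to $E\oplus\mathbb R^2$ as $D\oplus\lambda_2I$, $f\oplus0$ and $\varphi\circ P_E$. Inequality (2.1) is preserved.

Mollify $f$ and $\varphi$. Also mollify the path periodically, and give it the additional coordinates $(\varepsilon\cos\vartheta,\varepsilon\sin\vartheta)$. The fields and paths converge uniformly, and the derivatives of the paths converge in $L^1$. It therefore suffices to treat a regular smooth Jordan curve and a smooth field $G$ with Jacobian
$$G'=S-T,\qquad S\text{ symmetric and satisfying (2.1)},\qquad\|T\|\le L.$$

**Step 2: the spanning surface.** Apply Lemma 2.4 with the inner product
$$\langle x,y\rangle_r=\langle x,y\rangle+(r^{-1}-1)\langle x,e\rangle\langle y,e\rangle.$$
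Write $a=\partial_1X$ and $b=\partial_2X$. On the unit circle, let $v$ and $\nu$ be the tangential and outward normal derivatives of $X$. Since $X$ is harmonic, Green's formulas, applied in the original inner product, give
$$\int_0^{2\pi}\langle G(X),\nu+(k+\sigma)v\rangle\,d\vartheta=\iint\Big[\langle G'a,a\rangle+\langle G'b,b\rangle+(k+\sigma)\big(\langle G'a,b\rangle-\langle G'b,a\rangle\big)\Big].\tag{3.6}$$

**Step 3: the integrand on the right is nonnegative.** It is homogeneous and invariant under rotations of the pair $(a,b)$. We may thus assume that $a,b$ are $r$-orthonormal and that $\langle b,e\rangle=0$. Then $\|b\|=1$ and $\langle a,b\rangle=0$. With $s=\|a-\langle a,e\rangle e\|^2\in[0,1]$, we have
$$\langle a,e\rangle^2=r(1-s),\qquad t:=\|a\|^2=r+(1-r)s\in[r,1].$$

By (2.1) and $\lambda_1\le r\lambda_2$, the contribution of $S$ is at least
$$r\lambda_1+\lambda_2+(\lambda_2-r\lambda_1)s\ \ge\ \Lambda N,\qquad N:=\sqrt{2(1+r^2)}\Big(1+\frac{1-r^2}{1+r^2}s\Big).$$
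In the orthonormal basis $a/\sqrt t,\ b$, the expression
$$\langle Ta,a\rangle+\langle Tb,b\rangle+k(\langle Ta,b\rangle-\langle Tb,a\rangle)$$
is the trace pairing of the compression of $T$ with
$$Y=\begin{pmatrix}t&-k\sqrt t\\k\sqrt t&1\end{pmatrix}.$$
It is at most $L\|Y\|_1$, where $\|Y\|_1$ is the sum of the singular values. As $\det Y>0$, we have $\|Y\|_1^2=(1+t)^2+4k^2t$. Hence
$$\begin{aligned}
\|Y\|_1^2&=2(1+r^2)+\Big(2(1-r^2)+\frac{(1-r)^3}{r}\Big)s+(1-r)^2s^2,\\
N^2&=2(1+r^2)+4(1-r^2)s+\frac{2(1+r)^2}{1+r^2}(1-r)^2s^2.
\end{aligned}$$
The condition $r\ge\sqrt5-2$ is equivalent to $(1-r)^2\le2r(1+r)$. Comparing coefficients gives $\|Y\|_1\le N$. Since $N\ge1$, the integrand is at least $(\Lambda-L)N-2\sigma L\ge0$.

**Step 4: the boundary term.** At a boundary point where $v\ne0$, normalize as in Step 3. For some angle $\psi$,
$$v=a\cos\psi+b\sin\psi,\qquad\nu=\pm(-a\sin\psi+b\cos\psi).$$
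Therefore
$$|\langle\nu,v\rangle|=(1-t)|\sin\psi\cos\psi|\le\frac{1-t}{2\sqrt t}\|v\|^2\le k\|v\|^2,\qquad\|\nu\|\le r^{-1/2}\|v\|\le3\|v\|.$$
Decomposing $\nu$ along $v$ and $v^\perp$ gives $\langle g,\nu+(k+\sigma)v\rangle\le c(g,v)$ for every $g$. This also holds where $v=0$, since then $\nu=0$.

The integral of $c$ is unchanged by orientation-preserving reparametrization. The lemma now follows from (3.6). ∎

**Lemma 3.4.** *Under the hypotheses of Lemma 3.3, there is a function $\Phi:H_1\to\mathbb R$, Lipschitz on bounded sets, with the following properties.*

*(i) For all $x,\eta\in H_1$ and $\alpha>0$,*
$$\Phi(x-\alpha(Gx+\eta))\le\Phi(x)-\alpha\sigma\|Gx\|^2+6\alpha\|Gx\|\|\eta\|+3\operatorname{Lip}(G)\alpha^2\|Gx+\eta\|^2.$$

*(ii) For $R>0$ and $0<\varepsilon\le1$, the closure of $\{\Phi(x):\|x\|\le R,\ \|Gx\|\le\varepsilon\}$ has Lebesgue measure at most $M_R\varepsilon$, where $M_R$ is independent of $\varepsilon$ and $\varphi$.*

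*Proof.* Let $\Phi(x)$ be the infimum of $\int c(G,x')$ over polygonal paths from $0$ to $x$. It is finite by Lemma 3.3, and
$$\Phi(y)-\Phi(x)\le\int_0^1c\big(G(x+s(y-x)),y-x\big)\,ds.$$
Sublinearity and (3.5) give (i). They also give
$$|\Phi(y)-\Phi(x)|\le6\|y-x\|\max_{[x,y]}\|G\|.\tag{3.7}$$

For (ii), the map $\tilde G=G+d\langle\cdot,e\rangle e$ is Lipschitz and $\mu$-strongly monotone. It is therefore a bijection with a $\mu^{-1}$-Lipschitz inverse. Suppose that $\|Gx\|$, $\|Gy\|$ and $|\langle x-y,e\rangle|$ are all at most $\varepsilon$. Then $\|\tilde Gx-\tilde Gy\|\le(2+d)\varepsilon$.

The curve $x(s)=\tilde G^{-1}((1-s)\tilde Gx+s\tilde Gy)$ joins $x$ to $y$ and has length at most $(2+d)\varepsilon/\mu$. Along it,
$$\|Gx(s)\|\le\|Gx\|+\|\tilde Gx(s)-\tilde Gx\|+d\|x(s)-x\|=O(\varepsilon).$$
Applying (3.7) on fine partitions of the curve gives $|\Phi(x)-\Phi(y)|=O(\varepsilon^2)$, with a constant depending only on $d$ and $\mu$.

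Divide the range $[-R,R]$ of $\langle x,e\rangle$ into $O(1/\varepsilon)$ intervals of length at most $\varepsilon$. The set in (ii) is then covered by $O(1/\varepsilon)$ closed intervals of length $O(\varepsilon^2)$. ∎

We can now prove the convergence theorem.

**Theorem 3.1.** *Let $D$ be self-adjoint and strongly positive. Assume (C1)–(C3) and $\gamma\rho<\Lambda$, with $\Lambda$ as in (3.1). Every bounded sequence $\{x_n\}$ generated by Algorithm 3.1 is relatively compact, and its cluster points form a connected subset of $\Gamma$. In particular, $\operatorname{dist}(x_n,\Gamma)\to0$.*

*Proof.* Relative compactness is part of Lemma 3.2. Fix a small $h$, take $\xi_n,\eta_n$ from that lemma, and take $\Phi$ from Lemma 3.4 with $G=G_h$. Put
$$\varepsilon=12M\sqrt h/\sigma\le1,\qquad g_n=\|G_h\xi_n\|,\qquad\Phi_n=\Phi(\xi_n).$$
Below, the constants in $O(\cdot)$ are independent of $h$, although the meaning of "large $n$" depends on $h$.

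Since $\alpha_n\to0$, Lemma 3.4(i) gives, for large $n$,
$$\Phi_{n+1}-\Phi_n\le\sigma\alpha_n\Big(-g_n^2+\frac{\varepsilon g_n}2+\frac{\varepsilon^2}8\Big)\le-\frac{\sigma\alpha_n}2\Big(g_n^2-\frac{\varepsilon^2}2\Big).\tag{3.8}$$
The sequence $\{\Phi_n\}$ is bounded and its increments tend to zero. If $\liminf\Phi_n<a<\limsup\Phi_n$, then $\Phi_n\le a<\Phi_{n+1}$ for infinitely many $n$. For large indices of this kind, (3.8) forces $g_n\le\varepsilon$. Thus $a$ belongs to the closed set in Lemma 3.4(ii), with $R=1+\sup\|x_n\|$. It follows that
$$\limsup\Phi_n-\liminf\Phi_n=O(\varepsilon).$$

For large $n$, choose $m$ with $1\le\sum_{j=n}^{m-1}\alpha_j\le2$. Summing (3.8) gives $\sum_{j=n}^{m-1}\alpha_jg_j^2=O(\varepsilon)$. Hence some $j\in[n,m)$ has $g_j=O(\sqrt\varepsilon)$. By (3.4) and the Cauchy–Schwarz inequality, also $\|\xi_j-\xi_n\|=O(\sqrt\varepsilon)$.

Let $y=P\xi_j$ and $\nu=(\xi_j-y)/h$. Then $\|y-x_n\|=O(\sqrt\varepsilon)$ and $y=P(y+\nu)$, so
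$$\|y-P(y-By)\|\le\|By+\nu\|\le g_j+\ell\|y-\xi_j\|=O(\sqrt\varepsilon).$$
Consequently $\limsup_n\|x_n-P(x_n-Bx_n)\|=O(h^{1/4})$. Letting $h\to0$, we see that every cluster point $x$ satisfies $x=P(x-Bx)$, which is (1.2).

In particular, $\operatorname{dist}(w_n,\Omega)\to0$, so Lemma 3.1 gives $x_{n+1}-x_n\to0$. A relatively compact sequence with this property has a connected cluster set. ∎

**Corollary 3.1.** *Assume (C1)–(C3). Suppose that $C$ is bounded, $\lambda_2\le(2+\sqrt5)\lambda_1$ and $\gamma\rho<\Lambda_*$. Then every sequence generated by Algorithm 3.1 approaches $\Gamma$. If $\Gamma$ is totally disconnected, the sequence converges strongly to a point of $\Gamma$.*

## 4. APPLICATIONS

### 4.1. Strong convergence after a shift of the contraction

Let $\Gamma_t$ be the solution set of (1.2) with $\gamma f+te$ in place of $\gamma f$. Suppose $L<\lambda_2$, $x\in\Gamma_t$ and $x'\in\Gamma_{t'}$. Adding the two variational inequalities and using (3.2) gives
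$$\mu\|x'-x\|^2\le d\Delta^2+(t'-t)\Delta,\qquad\Delta=\langle x'-x,e\rangle.\tag{4.1}$$

**Theorem 4.1.** *Under the hypotheses of Theorem 3.1, the following holds for all but countably many $t\in\mathbb R$. Every bounded sequence generated by Algorithm 3.1 with $\gamma f+te$ in place of $\gamma f$ converges strongly to a point of $\Gamma_t$.*

*Proof.* By (4.1), the map $x\mapsto\langle x,e\rangle$ is injective on $\Gamma_t$. Let $I_t$ be its image. If $t\ne t'$ and the interiors of $I_t$ and $I_{t'}$ met, then $\Delta$ could take any sufficiently small value of either sign, contradicting (4.1). So $I_t$ has empty interior for all but countably many $t$. For these $t$, nonempty connected subsets of $\Gamma_t$ are singletons, and Theorem 3.1 applies. ∎

### 4.2. A criterion of Bendixson type

**Theorem 4.2.** *Let $g:H_1\to H_1$ satisfy $\operatorname{Lip}(g)<\Lambda$, and let $\varphi$ be convex with Lipschitz gradient. Then $\dot x=g(x)-Dx-\nabla\varphi(x)$ has no nonconstant periodic solution.*

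*Proof.* Apply Lemma 3.4(i) with $\gamma f=g$. Along any solution, $\frac{d}{dt}\Phi(x(t))\le-\sigma\|\dot x(t)\|^2$ almost everywhere. ∎

## 5. EXAMPLES

In this section $F_2=0$, $Q=H_2$, $S_i=I$ and $\theta_n=0$. Algorithm 3.1 becomes
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nD)T^{F_1}_{r_n}x_n.\tag{5.1}$$
Any $L$-Lipschitz map can serve as $\gamma f$ with $\gamma\rho=L$. The set $C$ will be compact, so all runs are bounded.

**Example 5.1 (failure above the quadratic mean).** Let $D$ be any operator as in Section 2, let $L>\Lambda_*$, and let $\{\alpha_n\}$ satisfy (C1). Choose a plane $E$ on which the compression of $D$ is $\operatorname{diag}(m-b,m+b)$, where $b\ge0$ and $m^2+b^2<L^2$. This is possible because the two eigenvalues can be taken arbitrarily close to $\lambda_1$ and $\lambda_2$. Put $q=\sqrt{L^2-m^2}>b$.

Let $F_1=0$, let $C=\Omega$ be the unit disc of $E$, and define
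$$\gamma f=\begin{pmatrix}m&-q\\q&m\end{pmatrix}P_E,\qquad\text{so that}\qquad B_E:=P_EB|_E=\begin{pmatrix}-b&q\\-q&b\end{pmatrix}.$$
Then $\operatorname{Lip}(\gamma f)=L$, and $B_E$ has eigenvalues $\pm i\sqrt{q^2-b^2}$. A nonzero solution of (1.2) would be a real eigenvector of $B_E$, so $\Gamma=\{0\}$.

The matrix $B_E$ is skew-adjoint for some Euclidean norm $|\cdot|_*$. Put $\xi_n=P_Ex_n$. If $\|\xi_n\|\le1$, then $\xi_{n+1}=(I-\alpha_nB_E)\xi_n$, and so $|\xi_{n+1}|_*\ge|\xi_n|_*$. If $\|\xi_n\|>1$, then
$$\|\xi_{n+1}\|\ge1-\alpha_n(\|D\|+L\|\xi_n\|).$$
By Remark 3.1, this is at least $1/2$ for $n\ge n_0$, where $n_0$ is independent of $x_1\in C$.

Choose $x_1\in C\setminus\{0\}$ so small that $\|\xi_n\|\le1$ for $n\le n_0$. Then $\inf_n\operatorname{dist}(x_n,\Gamma)>0$.

Together with Theorem 3.1, this proves statements (a) and (b).

**Theorem 5.1.** *Every bounded, self-adjoint, strongly positive $D$ satisfies $\Lambda\le L^*(D)\le\Lambda_*$. If $\lambda_2\le(2+\sqrt5)\lambda_1$, then $L^*(D)=\sqrt{(\lambda_1^2+\lambda_2^2)/2}$.*

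Some restriction on the ratio is necessary.

**Theorem 5.2.** *There is $\varepsilon_0>0$ such that, whenever $0<\lambda_1\le\varepsilon_0\lambda_2$, the operator $D=\operatorname{diag}(\lambda_1,\lambda_2,\dots,\lambda_2)$ on $\mathbb R^6$ satisfies $L^*(D)<\Lambda_*$.*

*Proof.* We construct two conical helices with a common tip. One consists of solutions, and the other is an orbit leaving the tip. We then make the algorithm follow the second helix infinitely often.

Our steps $\alpha_n$ can be taken arbitrarily small. Multiplying $D$ and $\gamma$ by a constant and dividing $\alpha_n$ by it leaves (5.1) unchanged. It therefore suffices to realize every sufficiently small ratio $\lambda_1/\lambda_2$.

**Step 1: the linear part.** Write $x=(u,v,w)\in\mathbb R^2\times\mathbb C$, with $\langle w,w'\rangle=\operatorname{Re}(\bar ww')$. For small $\kappa>0$, put
$$a=1+\sqrt\kappa,\qquad\lambda_2=\lambda_1+a+1+\kappa/2,$$
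$$D_0x=(\lambda_1u,\lambda_2v,\lambda_2w),\qquad g_0x=(\lambda_1+a)x+(-v,u,iw).$$
Then $\|g_0\|^2=(\lambda_1+a)^2+1$. At $\lambda_1=0$,
$$\Lambda_*^2-\|g_0\|^2=\tfrac12(2+\sqrt\kappa+\kappa/2)^2-(2+2\sqrt\kappa+\kappa)\ge\kappa/2.$$
Once $\kappa$ is fixed, we thus have $\|g_0\|<\Lambda_*$ for all sufficiently small $\lambda_1>0$. The map $g_0-D_0$ does not depend on $\lambda_1$.

**Step 2: a convex potential.** Put
$$b=1+\kappa,\qquad c=b(b+\kappa),\qquad\delta=\left(\frac{(c-1)((b+\kappa)^2+4)}{c(2-c)}\right)^{1/2}=O(\sqrt\kappa).$$
For $u>0$, let $E(u)=u^{-i/\kappa}$ and define
$$w_0(u)=\frac{\delta\kappa uE(u)}{\kappa-i},\qquad m(u)=(i-b)w_0(u),\qquad\omega(u,v)=w_0(u)+\frac{\delta cE(u)}{b+\kappa-2i}\Big(v-\frac ub\Big).$$
Note that $w_0'=\delta E$. Let $p=a-1/b-\langle m'(1),w_0(1)\rangle=\sqrt\kappa+O(\kappa)$, and set
$$\phi(x)=\frac p2u^2+\frac\kappa4(v^2+|w|^2)+\langle m(u),w\rangle+\frac12|w-\omega(u,v)|^2,\qquad\phi(0)=0.$$
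Consider the truncated convex cone
$$K=\{0\le u\le1,\ |v-u/b|\le2\kappa u,\ |w|\le2\delta\kappa u\}.$$
On $K\setminus\{0\}$, with absolute constants,
$$w,\omega=O(\delta\kappa u),\qquad m',\omega_u,\omega_v=O(\delta),\qquad m'',\omega_{uu},\omega_{uv}=O\Big(\frac\delta{\kappa u}\Big),\qquad\omega_{vv}=0.$$
Writing $\dot\omega=\omega_u\dot u+\omega_v\dot v$, the Hessian of $\phi$ in the direction $(\dot u,\dot v,\dot w)$ is
$$(p+\langle m'',w\rangle)\dot u^2+\frac\kappa2(\dot v^2+|\dot w|^2)+2\langle m',\dot w\rangle\dot u+|\dot w-\dot\omega|^2-\langle w-\omega,\ \omega_{uu}\dot u^2+2\omega_{uv}\dot u\dot v\rangle.$$
Since $2\langle m',\dot w\rangle\dot u+|\dot w-\dot\omega|^2\ge2\langle m',\dot\omega\rangle\dot u-|m'|^2\dot u^2$, the Hessian is at least
$$(\sqrt\kappa-O(\kappa))\dot u^2-O(\kappa)|\dot u\dot v|+\tfrac\kappa2\dot v^2.$$
This is nonnegative for small $\kappa$, which we now fix. The Hessian is also bounded. Thus $\phi$ is convex on $K$, with Lipschitz gradient and $\nabla\phi(0)=0$.

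**Step 3: the helices.** Let $V=g_0-D_0-\nabla\phi$ and $z=v-u/b$. On the surface $w=\omega(u,v)$, the choice of $p$ gives
$$V=\big(-z-\langle m',w-w_0\rangle,\ -bz,\ (i-b)(w-w_0)\big).$$
Let $x_-(u)$ and $x_+(u)$ be the points of this surface with $z=0$ and $z=-\kappa u/c$, respectively, and put $x_\pm(0)=0$. They lie in the interior of $K$ for $0<u<1$. We claim that
$$V(x_-(u))=0,\qquad V(x_+(u))=\kappa u\,x_+'(u).\tag{5.2}$$
The first identity is immediate. On $x_+$ we have
$$v=\frac u{b+\kappa},\qquad w-w_0=-\frac{\delta\kappa uE}{b+\kappa-2i}.$$
The three components of the second identity are therefore
$$\kappa u\Big(\frac1c+\frac{\delta^2(2-c)}{(b+\kappa)^2+4}\Big)=\kappa u,\qquad\frac{b\kappa u}c=\frac{\kappa u}{b+\kappa},$$
$$(i-b)(w-w_0)=\delta\kappa uE+(\kappa-i)(w-w_0).$$
All three hold by the definitions.

The construction is self-similar. The map $\mathcal R_s=\operatorname{diag}(s,s,sE(s))$ commutes with $g_0$, $D_0$ and $\nabla\phi$. Moreover, $\phi\circ\mathcal R_s=s^2\phi$ and $x_\pm(s)=\mathcal R_sx_\pm(1)$.

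**Step 4: replacing the potential by a constraint.** The function $\Psi=\lambda_2\phi+\langle\nabla\phi,V\rangle$ is Lipschitz on $K$ and satisfies $\Psi\circ\mathcal R_s=s^2\Psi$. In $\mathbb R^5$, let $D_1=D_0\oplus\lambda_2$ and
$$\Omega_0=\{(x,t):x\in K,\ \varepsilon\phi(x)\le t\le1\},\qquad g(x,t)=\big(g_0x,\ \varepsilon\Psi(P_Kx)-1/\varepsilon\big).$$
Fix $\varepsilon>0$ so small that $\varepsilon\phi<1$ on $K$ and $\operatorname{Lip}(g)+\varepsilon<\Lambda_*$.

The vector $N_\pm=(\nabla\phi(x_\pm),-1/\varepsilon)$ is an outward normal to $\Omega_0$ at $X_\pm=(x_\pm,\varepsilon\phi(x_\pm))$. By (5.2),
$$g(X_-)-D_1X_-=N_-,\qquad g(X_+)-D_1X_+=\kappa uX_+'+N_+.\tag{5.3}$$
Use the notation of Section 4.1 for the data $(\Omega_0,D_1,g)$, with $e$ the first coordinate vector. By (5.3), each $X_-(u)$ belongs to $\Gamma_0$. Inequality (4.1) then gives
$$\Gamma_0=\{X_-(u):0\le u\le1\},\qquad\Gamma_{-h}\subset\{0\}\quad(h>0).\tag{5.4}$$
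For the first statement, take $\Delta=0$. For the second, a point of $\Gamma_{-h}$ with first coordinate $u>0$ would violate (4.1) when compared with $X_-(u-\Delta)$ for small $\Delta>0$. If $u=0$, compare it with $X_-(0)=0$.

**Step 5: a trajectory with small errors.** We construct a sequence
$$Y_{n+1}=(I-\alpha_nD_1)P_{\Omega_0}Y_n+\alpha_n(g(Y_n)+\eta_n),\qquad Y_1=0,\tag{5.5}$$
in rounds $j=j_0,j_0+1,\dots$, with $j_0$ large. Round $j$ uses $h=2^{-j}$ and begins at a point of norm at most $h^2$. Put $Z(u)=X_+(u)+hN_+(u)$, so that $P_{\Omega_0}Z(u)=X_+(u)$. Each round has three phases.

*Departure.* Choose an integer $k$ with $u_*=\frac12(1+\kappa h)^{-k}\le h^2$. Take $\alpha_n=h$, and choose $\eta_n$ so that $Y_{n+1}=Z(u_*)$. Since $g(0)=N_+(0)$, we have $\eta_n=O(h)$.

*Outward motion.* Keep $\alpha_n=h$. At each step move from $Z(u)$ to $Z(u')$, where $u'=(1+\kappa h)u$, until $Z(1/2)$ is reached. By (5.3), the required error is
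$$\Big[\frac{X_+(u')-X_+(u)}h-\kappa uX_+'(u)\Big]+[N_+(u')-N_+(u)]-[g(Z(u))-g(X_+(u))].$$
For small $h$ and all $u\le1/2$, the $x$-component of $Z(u)$ lies in $K$. By self-similarity, the error has the form $(\mathcal R_u\eta',u^2\eta'')$, where $\eta',\eta''=O(h)$ do not depend on $u$. The map $u\mapsto\mathcal R_u$ is Lipschitz on $(0,1]$. Hence the errors in this phase have size and total variation $O(h)$.

*Return.* Take $\eta_n=-he$ and steps $h,h/2,h/3,\dots$ until $\|Y_n\|\le(h/2)^2$. If this never happens, the phase is itself a bounded run of (5.1), with $F_1=0$, $C=\Omega_0$ and $\gamma f=g-he$. By (5.4), it stays away from the solution set. Embedding it in $\mathbb R^6$ then proves the theorem.

We may thus assume that every round ends. Then $\alpha_n\to0$, and $\sum\alpha_n=\infty$ because each outward phase contributes $hk\ge\kappa^{-1}\log(1/(2h^2))$. Furthermore,
$$\eta_n\to0,\qquad\sum_n\|\eta_{n+1}-\eta_n\|=O(2^{-j_0}).$$
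The point $X_+(1/2)\notin\Gamma_0$ is a cluster point of $\{Y_n\}$.

**Step 6: absorbing the errors into the data.** With $\alpha_0=\alpha_1$, put
$$\ell_n=2^{-n-1}+\lambda_2\sup_{m\ge n-1}\alpha_m+\varepsilon^{-1}\sum_{m\ge n}\|\eta_{m+1}-\eta_m\|,\qquad\ell_n'=\frac{\ell_{n+1}-\lambda_2\alpha_n}{1-\lambda_2\alpha_n}.$$
For large $j_0$ we have $0<\ell_n'<\ell_{n+1}<\ell_n<1$ and $\ell_n\to0$.

Define $\eta$ and $\psi$ by linear interpolation of the values $\eta(\ell_n)=\eta_n$ and $\psi(\ell_n)=2^{-n-2}$. Extend them by zero on $(-\infty,0]$ and by constants on $[\ell_1,\infty)$. Then $\eta$ is $\varepsilon$-Lipschitz, while $\psi$ is continuous, nondecreasing and positive on $(0,\infty)$. In $\mathbb R^6$ take
$$C=\Omega_0\times[0,1],\qquad F_1\big((Y,\ell),(Y',\ell')\big)=\psi(\ell)(\ell'-\ell),$$
$$\gamma f(Y,\ell)=(g(Y)+\eta(\ell),\lambda_2),\qquad r_n=\frac{\ell_n-\ell_n'}{\psi(\ell_n')}\ge1.$$
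Assumption 2.1 holds, $\Omega=\Omega_0\times\{0\}$, and $\Gamma=\Gamma_0\times\{0\}$. Also $\operatorname{Lip}(\gamma f)\le\operatorname{Lip}(g)+\varepsilon<\Lambda_*$.

By the choice of $r_n$, we have $T^{F_1}_{r_n}(Y_n,\ell_n)=(P_{\Omega_0}Y_n,\ell_n')$. Together with (5.5), this shows that $x_n=(Y_n,\ell_n)$ satisfies (5.1). This bounded run has the cluster point $(X_+(1/2),0)$, which lies outside the closed set $\Gamma$. ∎

## 6. CONCLUSION

For self-adjoint $D$ and bounded runs under (C1)–(C3), the condition $\gamma\rho<\lambda_1$ can be relaxed to $\gamma\rho<\Lambda$ while retaining convergence to the solution set. When $\lambda_2\le(2+\sqrt5)\lambda_1$, this constant is the quadratic mean of $\lambda_1$ and $\lambda_2$, and it cannot be increased. For sufficiently large ratios the algorithm can fail below the quadratic mean, but never below $0.973$ times that mean.

We have not determined $L^*(D)$ exactly for $\lambda_2>(2+\sqrt5)\lambda_1$, and we do not claim that $2+\sqrt5$ is the largest ratio for which the formula holds. The behaviour at $\gamma\rho=L^*(D)$ is also left open.
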